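\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,bm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\Gb}{\mathbf G}
\newcommand{\Pb}{\mathbf P}
\newcommand{\Bb}{\mathbf B}
\newcommand{\Sbf}{\mathbf S}
\newcommand{\Kb}{\mathbf K}
\newcommand{\Qb}{\mathbf Q}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Ic}{\mathcal I}
\newcommand{\Xc}{\mathcal X}
\newcommand{\Yc}{\mathcal Y}
\newcommand{\Zc}{\mathcal Z}
\newcommand{\prob}{\mathbf{Prob}}
\newcommand{\ikd}{\mathbf k}
\newcommand{\aikd}{\bm\kappa}
\newcommand{\lin}[1]{\overrightarrow{#1}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Ex}{\mathbb E}

\title{The exact Lipschitz constant of tropical conditioning}
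\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  For every indexing category and every object in it, we compute the
  optimal Lipschitz constant, in the asymptotic entropy distance, of
  the conditioning of tropical diagrams of probability spaces. It is
  an integer that can be read off from the order on the objects. We
  also find the optimal constant for diagrams generated by a tuple of
  random variables and conditioned on a subtuple.
\end{abstract}

\maketitle

\section{Introduction}
In~\cite{MP-asymptotic} Matveev and Portegies compared commutative
diagrams of probability spaces by means of an entropy distance, and
in~\cite{MP-tropical} they passed to the asymptotic cone, whose points
are called tropical diagrams. In~\cite{MP-conditioning} they showed
that a tropical diagram can be conditioned on any of its spaces. Their
main theorem says that, for an indexing category $\Gb$ with $|\Gb|$
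objects, this operation has Lipschitz constant at most $2|\Gb|+1$.

This continuity enters their work on arrow
contraction~\cite{MP-arrow} and on the entropic cone~\cite{MP-cone}.
We are not aware of a proof of a better bound, or of a lower bound, in
the literature.

Here we determine the constant exactly, for every $\Gb$ and every
object $\iota$ on which one conditions. Conditioning on the initial
object gives zero, so let $\iota$ be another object. The objects that
are not descendants of $\iota$ fall into linearly ordered blocks
$\Bb_1<\dots<\Bb_m$, the components of their incomparability graph.
Theorem~\ref{t:main} states that the constant is
\[
  \max_{1\le k\le m}\big(|\Bb_k|+\dots+|\Bb_m|+s_k\big),
\]
where $s_k$ counts the objects of $\Bb_k$ incomparable with $\iota$ if
$|\Bb_k|>1$, and $s_k=0$ if $|\Bb_k|=1$. The largest value over all
categories with $g\ge4$ objects is $2g-3$.

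The constant can drop when only minimal diagrams are allowed. For
diagrams generated by $n$ random variables and conditioned on $\ell$
of them, $1\le\ell<n$, we show that it equals $2^{n-\ell+1}-2$, whereas
the bound of~\cite{MP-conditioning} is $2^{n+1}-1$. For minimal
diagrams of arbitrary shape we prove an upper bound, which is exact
whenever $\iota$ is not the minimal common ancestor of two other
objects.

The upper bounds keep the triangle-inequality scheme
of~\cite{MP-conditioning}, but split the diagram along the blocks and
apply Wyner's soft covering lemma to each piece. The lower bound is
the harder part, because it must account for spaces whose entropy
conditioning does not change. It rests on examples in which every
cheap coupling is forced to relabel these spaces.

Section~\ref{s:prelim} fixes the notation and lists the results we
quote. The main theorem is proved in Section~\ref{s:main}, and minimal
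diagrams are treated in Section~\ref{s:minimal}.

\section{Preliminaries}\label{s:prelim}
All random variables take finitely many values, and a constant one is
called \emph{trivial}. Entropy $H$, mutual information $I$ and
relative entropy $\KL$ use natural logarithms.

\subsection{Diagrams of probability spaces}
\subsubsection{Indexing categories}
We view an \emph{indexing category} $\Gb$ as a finite poset in which
any two objects $i,j$ have a least upper bound $i\vee j$, their
\emph{minimal common ancestor}. Here $i\ge j$ means that there is a
morphism $i\to j$. In that case $i$ is an \emph{ancestor} of $j$ and
$j$ is a \emph{descendant} of $i$. The greatest object is called
\emph{initial}. An \emph{up-set} is a subset closed under taking
ancestors, and a \emph{down-set} is one closed under taking
descendants.

\subsubsection{Diagrams}
A \emph{$\Gb$-diagram} $\Xc$ is a functor from $\Gb$ to finite
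probability spaces and measure-preserving maps. Equivalently, it is a
family of jointly distributed random variables $(X_i)_{i\in\Gb}$ such
that $X_j$ is a function of $X_i$ whenever $i\ge j$. We use the second
description. The diagram is \emph{minimal} if $X_{i\vee j}$ is a
function of $(X_i,X_j)$ for all $i,j$. The tensor product
$\Xc\otimes\Yc$ consists of the pairs $(X_i,Y_i)$, with $\Xc$ and
$\Yc$ independent, and $\Xc^n=(X_i^n)$ is the $n$-th tensor power.

\subsubsection{Entropy distance}
Put $d(A,B):=H(A|B)+H(B|A)$, and define $d(A,B|C)$ by adding $C$ to
both conditions. Note that
\begin{equation}\label{e:d}
  d(A,B)=2H(A|B)+H(B)-H(A)\ge|H(A)-H(B)|.
\end{equation}
A \emph{coupling} of two diagrams is a realization of both on one
probability space. The \emph{intrinsic} and \emph{asymptotic entropy
distances} of~\cite{MP-asymptotic} are the pseudo-metrics
\[
  \ikd(\Xc,\Yc):=\min_{\text{couplings}}\sum_{i\in\Gb}d(X_i,Y_i),
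  \qquad
  \aikd(\Xc,\Yc):=\lim_{n\to\infty}\frac1n\ikd(\Xc^n,\Yc^n).
\]
They satisfy $\aikd\le\ikd$.

\subsubsection{Gluing}
The next construction underlies the Slicing Lemma
of~\cite{MP-asymptotic}. Let $J$ be jointly distributed with a diagram
$\Ac$, and write $\Ac|j$ for $\Ac$ conditioned on $J=j$. Given another
diagram $\Fc$, couple it optimally with $\Ac|j$ for every $j$.
Averaging over $j$ gives a coupling of $\Ac$ and $\Fc$ in which $\Fc$
is independent of $J$ and
\begin{equation}\label{e:glue}
  \sum_{i\in\Gb}d(A_i,F_i|J)=\sum_jp(j)\,\ikd(\Ac|j,\Fc).
\end{equation}
We say that $\Ac$ and $\Fc$ are \emph{glued along $J$}.

\subsection{Tropical diagrams}
A sequence of diagrams $(\Xc(n))$ is \emph{quasi-linear} if
$\aikd\big(\Xc(n+n'),\Xc(n)\otimes\Xc(n')\big)=O\big((n+n')^{3/4}\big)$.
The distance between two such sequences is
$\lim\frac1n\aikd(\Xc(n),\Yc(n))$, and is again denoted by $\aikd$.
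Identifying sequences at distance zero gives the space $\prob[\Gb]$ of
\emph{tropical diagrams}. Those represented by sequences of minimal
diagrams form the subspace $\prob[\Gb]_{\mathsf m}$. The class of
$(\Xc^n)$ is written $\lin\Xc$.

Sums are defined by termwise tensor products, and multiplication by
$t\ge0$ by passing to $(\Xc(\lfloor tn\rfloor))$. With these
operations $\prob[\Gb]$ is isometrically isomorphic to a closed convex
cone in a Banach space, see~\cite{MP-tropical}
and~\cite[Section~2.4]{MP-cone}. In particular, for $t_s\ge0$,
\begin{equation}\label{e:convex}
  \aikd\Big(\sum_st_s[\Xc_s],\sum_st_s[\Yc_s]\Big)
  \le\sum_st_s\,\aikd\big([\Xc_s],[\Yc_s]\big).
\end{equation}

\subsection{Conditioning}
For a random variable $E$ jointly distributed with $\Ac$, set
\[
  [\Ac|E]:=\sum_ep(e)\,\lin{\Ac|e}.
\]
This is the definition of~\cite{MP-conditioning}, except that we do not
require $E$ to be one of the spaces of $\Ac$. A representing sequence is
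\[
  \Ac_E(n):=\bigotimes_e(\Ac|e)^{\lfloor np(e)\rfloor}.
\]
Directly from the definition,
\begin{equation}\label{e:tower}
  [\Ac|C,E]=\sum_cp(c)\,\big[(\Ac|c)\,\big|\,E\big],
\end{equation}
where in each summand $E$ has its conditional law given $C=c$.

Let $U=X_\iota$. It is shown in~\cite{MP-conditioning} that
$[\Xc^n|U^n]=n[\Xc|U]$, and that for a tropical diagram the limit
\begin{equation}\label{e:tropcond}
  [\Xc|U]:=\lim_{n\to\infty}\frac1n\big[\Xc(n)\,\big|\,X_\iota(n)\big]
\end{equation}
exists and does not depend on the representative. We call the
resulting self-map of $\prob[\Gb]$ \emph{conditioning on $\iota$}. On
$\lin\Xc$ it agrees with the previous definition.

\subsection{Soft covering}
The following result goes back to Wyner~\cite[Theorem~6.3]{Wyner}. For
this form of it see~\cite[Section~IV]{Cuff}.

\begin{theorem}\label{t:soft}
  Let $C,E$ be jointly distributed, let $R>I(C;E)$, and put
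  $q=\lceil\exp(nR)\rceil$. Draw independent samples
  $\bar e_1,\dots,\bar e_q$ of $E^n$. Then the expected total variation
  distance between $\frac1q\sum_j\operatorname{Law}(C^n|\bar e_j)$ and
  $\operatorname{Law}(C^n)$ tends to zero as $n\to\infty$.
\end{theorem}

\section{The Lipschitz Constant of Conditioning}\label{s:main}
From now on $\iota\in\Gb$ is a fixed object other than the initial one,
and
\[
  \Pb:=\{i\in\Gb: i\not\le\iota\}.
\]
This is a nonempty up-set. For diagrams $\Xc,\Yc$ we write $U=X_\iota$
and $V=Y_\iota$. Conditioning makes all spaces outside $\Pb$ trivial.

\subsection{Motivation}
For an up-set $\Qb$, let $\Ic_\Qb$ be the diagram that has one and the
same fair bit at all objects of $\Qb$ and is trivial elsewhere. Suppose
$\Qb\supset\Pb\cup\{\iota\}$, and take $\Xc=\Ic_\Pb$ and
$\Yc=\Ic_\Qb$. Then $[\Xc|U]=\lin\Xc$ and $[\Yc|V]=0$. By~\eqref{e:d},
identifying the two bits is optimal in every tensor power. Hence
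\begin{equation}\label{e:bit}
  \frac{\aikd\big([\Xc|U],[\Yc|V]\big)}{\aikd(\Xc,\Yc)}
  =\frac{|\Pb|}{|\Qb\setminus\Pb|}.
\end{equation}
The choice $\Qb=\Pb\cup\{\iota\}$ shows that the Lipschitz constant is
at least $|\Pb|$.%
\footnote{In particular no constant works for all categories. The
  value $2$ is quoted in the proof of~\cite[Theorem~3.1]{MP-arrow},
  but any finite constant serves the purpose there.}

In this example each space loses one bit of entropy and contributes
one bit to the distance. A space independent of the conditioning bit
loses nothing. A coupling may nevertheless have to relabel it in a way
that depends on the bit, and this costs one bit in \emph{each} of the
two conditional entropies. The question is how many spaces can be made
to pay twice at the same time.

\subsection{Blocks and the main theorem}
Join two objects of $\Pb$ by an edge if they are incomparable, and call
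the connected components of this graph \emph{blocks}. An object
$x\in\Pb$ outside a block is comparable with both ends of any edge of
that block, and cannot lie between them. By connectedness, $x$ lies
either below the whole block or above it. So we can number the blocks
$\Bb_1,\dots,\Bb_m$ in such a way that every object of $\Bb_k$ is below
every object of $\Bb_{k+1}$. The block $\Bb_m$ consists of the initial
object alone. Put
\[
  \Pb_k:=\Bb_k\cup\dots\cup\Bb_m,
  \qquad
  \Sbf_k:=
  \begin{cases}
    \{i\in\Bb_k: i\not\ge\iota\}&\text{if }|\Bb_k|>1,\\
    \emptyset&\text{if }|\Bb_k|=1,
  \end{cases}
\]
and
\[
  L_k:=|\Pb_k|+|\Sbf_k|,
  \qquad
  L=L(\Gb,\iota):=\max_{1\le k\le m}L_k.
\]

\begin{theorem}\label{t:main}
  Let $\Gb$ be an indexing category and $\iota$ a non-initial object.
  For all $[\Xc],[\Yc]\in\prob[\Gb]$,
  \[
    \aikd\big([\Xc|U],[\Yc|V]\big)
    \le L(\Gb,\iota)\cdot\aikd\big([\Xc],[\Yc]\big),
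  \]
  and $L(\Gb,\iota)$ cannot be replaced by a smaller number.
\end{theorem}

\begin{corollary}
  The optimal constant satisfies $|\Pb|\le L\le2|\Pb|-1\le2|\Gb|-3$.
  It equals $|\Pb|$ if $\Pb$ is a chain. For every $g\ge4$ the value
  $2g-3$ occurs for a category with $g$ objects.
\end{corollary}
\begin{proof}
  We have $\Pb_1=\Pb$, no $\Sbf_k$ contains the initial object, and
  $\iota\notin\Pb$. In a chain all blocks are singletons. For the last
  claim take an initial object above $g-1$ pairwise incomparable
  objects, one of which is $\iota$. Then $L_1=(g-1)+(g-2)$.
\end{proof}

We prove the two bounds for classical diagrams and pass to tropical
ones in Section~\ref{s:passage}.

\subsection{The upper bound}
\begin{proposition}\label{p:upper}
  For every coupling of two $\Gb$-diagrams $\Xc$ and $\Yc$,
  \[
    \aikd\big([\Xc|U],[\Yc|V]\big)
    \le L\cdot d(U,V)+\sum_{i\in\Pb}d(X_i,Y_i).
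  \]
\end{proposition}

The proof uses three lemmas. The first is a variant of the comparison
of fibres in~\cite[Section~3.4]{MP-conditioning}.

\begin{lemma}\label{l:typical}
  If $E$ is jointly distributed with $\Ac$, then
  \[
    \sum_{\bar e}p(\bar e)\,\ikd\big(\Ac^n|\bar e,\Ac_E(n)\big)=O(\sqrt n),
  \]
  where $\bar e$ runs over the values of $E^n$.
\end{lemma}
\begin{proof}
  If each $e$ occurs $n_e$ times in $\bar e$, then $\Ac^n|\bar e$ is
  isomorphic to $\bigotimes_e(\Ac|e)^{n_e}$. Identify as many factors
  as possible with the corresponding factors of $\Ac_E(n)$, and take
  the others independent. This coupling costs at most a constant times
  $\sum_e\big|n_e-\lfloor np(e)\rfloor\big|$. Each $n_e$ is binomial
  with mean $np(e)$, so the expected cost is $O(\sqrt n)$.
\end{proof}

In the second lemma we cover a diagram by few randomly chosen fibres.
A covering of this kind is also used for arrow contraction
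in~\cite{MP-arrow}.

\begin{lemma}\label{l:cover}
  Suppose that all spaces of $\Ac$ are functions of a random variable
  $C$, and that $A_i$ is trivial for $i$ outside a set $\Qb\subset\Gb$.
  Then for every $E$ jointly distributed with $C$,
  \[
    \aikd\big(\lin\Ac,[\Ac|E]\big)
    \le\sum_{i\in\Qb}\big(2I(C;E)-I(A_i;E)\big).
  \]
\end{lemma}
\begin{proof}
  Fix $R>I(C;E)$, put $\Fc=\Ac_E(n)$, and draw
  $\bar e_1,\dots,\bar e_q$ as in Theorem~\ref{t:soft}. Add the total
  variation distance in that theorem to
  $\frac1{nq}\sum_j\ikd(\Ac^n|\bar e_j,\Fc)$. By the theorem and
  Lemma~\ref{l:typical}, the expectation of the sum tends to zero. So
  we can fix a sample for each $n$ such that both terms tend to zero.

  Let $J$ be uniform on $\{1,\dots,q\}$. Given $J=j$, let $\tilde C$
  have the law of $C^n|\bar e_j$. Define a diagram $\tilde\Ac$ from
  $\tilde C$ by the maps that define $\Ac^n$ from $C^n$. Then
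  $\tilde\Ac|j=\Ac^n|\bar e_j$. We can couple $\tilde C$ and $C^n$ so
  that they differ with probability $o(1)$. Fano's inequality then
  gives
  \[
    \ikd(\Ac^n,\tilde\Ac)=o(n),
    \qquad
    H(\tilde A_i)=nH(A_i)+o(n).
  \]
  Now glue $\tilde\Ac$ and $\Fc$ along $J$. By~\eqref{e:glue},
  \[
    H(\tilde A_i|F_i)\le\ln q+H(\tilde A_i|F_i,J)\le nR+o(n).
  \]
  Since $H(F_i)=nH(A_i|E)+O(1)$, identity~\eqref{e:d} yields
  \[
    d(\tilde A_i,F_i)\le2nR-nI(A_i;E)+o(n).
  \]
  For $i\notin\Qb$ the left-hand side is zero. Sum over $i\in\Qb$,
  divide by $n$, let $n\to\infty$, and then let $R$ decrease to
  $I(C;E)$.
\end{proof}

\begin{lemma}\label{l:split}
  Let $\Qb$ be an up-set. Suppose that $C$ is a function of $A_i$ for
  every $i\in\Qb$, and that $A_i$ is a function of $C$ for every
  $i\notin\Qb$. Let $\Ac^\flat$ be obtained from $\Ac$ by replacing
  $A_i$ with $C$ for all $i\in\Qb$. Then
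  \[
    \lin\Ac=\lin{\Ac^\flat}+[\Ac|C].
  \]
\end{lemma}
\begin{proof}
  Glue $\Ac^n$ and $\Fc=\Ac_C(n)$ along $C^n$. The diagram
  $(\Ac^\flat)^n$ is a function of $C^n$, so it is independent of
  $\Fc$. We have thus coupled $\Ac^n$ with $(\Ac^\flat)^n\otimes\Fc$.
  An object $i\notin\Qb$ contributes nothing to the cost, because $F_i$
  is trivial. An object $i\in\Qb$ contributes
  $d\big(A_i^n,(C^n,F_i)\big)=d(A_i^n,F_i|C^n)$. The total is
  $O(\sqrt n)$ by~\eqref{e:glue} and Lemma~\ref{l:typical}.
\end{proof}

\begin{corollary}\label{c:blocks}
  Suppose that $\Ac$ is trivial outside $\Pb$, and that $E$ is a
  function of $A_i$ for every $i>\iota$. Then
  \[
    \aikd\big(\lin\Ac,[\Ac|E]\big)\le L\cdot H(E).
  \]
\end{corollary}
\begin{proof}
  Let $C_k$ be the tuple of all $A_i$ with
  $i\in\Bb_1\cup\dots\cup\Bb_k$, and let $C_0$ be trivial. Obtain
  $\Ac^{(k)}$ from $\Ac$ by replacing $A_i$ with $C_k$ for all
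  $i\in\Pb_{k+1}$, where $\Pb_{m+1}=\emptyset$. Thus $\Ac^{(0)}$ is
  trivial and $\Ac^{(m)}=\Ac$. Lemma~\ref{l:split} applies to
  $\Ac^{(k)}$ with $\Qb=\Pb_k$ and $C=C_{k-1}$, and
  $(\Ac^{(k)})^\flat=\Ac^{(k-1)}$. This proves the first of the
  identities
  \[
    \lin\Ac=\sum_{k=1}^m[\Ac^{(k)}|C_{k-1}],
    \qquad
    [\Ac|E]=\sum_{k=1}^m[\Ac^{(k)}|C_{k-1},E].
  \]
  The second follows by applying the first to each $\Ac|e$ and
  averaging.

  Put $\Delta_k:=I(C_k;E|C_{k-1})$. For each value $c$ of $C_{k-1}$,
  the diagram $\Ac^{(k)}|c$ is trivial outside $\Pb_k$ and its spaces
  are functions of $C_k$. Lemma~\ref{l:cover}, together
  with~\eqref{e:convex} and~\eqref{e:tower}, bounds the distance
  between the $k$-th summands by
  \[
    \sum_{i\in\Pb_k}\big(2\Delta_k-I(A^{(k)}_i;E|C_{k-1})\big).
  \]
  Each term is at most $2\Delta_k$. We check that it equals $\Delta_k$
  when $i\notin\Sbf_k$. If $i\in\Pb_{k+1}$ or $\Bb_k=\{i\}$, then
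  $A_i^{(k)}$ and $C_k$ determine each other. If $i\in\Bb_k$ and
  $i>\iota$, then both $A_i$ and $C_k$ determine $E$, so both mutual
  informations equal $H(E|C_{k-1})$. The sum is therefore at most
  $L_k\Delta_k$. We conclude by~\eqref{e:convex}, since
  $\sum_k\Delta_k=I(C_m;E)\le H(E)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:upper}]
  Let $Z_i=(X_i,Y_i)$ for $i\in\Pb$, and let $Z_i$ be trivial
  otherwise. As in~\cite{MP-conditioning}, we apply the triangle
  inequality along
  \begin{equation}\label{e:path}
    [\Xc|U],\quad[\Zc|U],\quad[\Zc|U,V],\quad[\Zc|V],\quad[\Yc|V].
  \end{equation}
  The diagrams $\Xc|u$ and $\Zc|u$ are already coupled, and both are
  trivial outside $\Pb$. Hence~\eqref{e:convex} gives
  \[
    \aikd\big([\Xc|U],[\Zc|U]\big)
    \le\sum_{i\in\Pb}H(Z_i|X_i,U)\le\sum_{i\in\Pb}H(Y_i|X_i).
  \]
  Corollary~\ref{c:blocks} applies to each $\Zc|u$ with $E=V$.
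  Averaging over $u$ gives
  \[
    \aikd\big([\Zc|U],[\Zc|U,V]\big)\le L\cdot H(V|U).
  \]
  Exchanging $\Xc$ and $\Yc$ bounds the other two steps, and the four
  bounds add up to the stated one.
\end{proof}

\subsection{The lower bound}
\begin{proposition}\label{p:lower}
  Suppose $\Sbf_k\ne\emptyset$. Then there are $\Gb$-diagrams
  $\Xc_r,\Yc_r$, $r\in\mathbb N$, such that $\aikd(\Xc_r,\Yc_r)=\ln2$
  and
  \[
    \liminf_{r\to\infty}\aikd\big([\Xc_r|U],[\Yc_r|V]\big)\ge L_k\ln2.
  \]
\end{proposition}

We first prove two inequalities for product distributions, then
construct the diagrams, and then analyse their couplings.

\subsubsection{Two inequalities}
Part~(i) below is a conditional form of a theorem of G\'acs and
K\"orner~\cite{GK}: a strictly positive distribution has no common
information. Part~(ii) says that an almost sufficient statistic almost
determines the minimal sufficient one. The method, reduction to one
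letter followed by compactness, is standard. Compare the treatment of
the tension region in~\cite{PP} and of the shape function in~\cite{MR}.

\begin{lemma}\label{l:ineq}
  Let $\Pi$ be a finite set of strictly positive distributions, each on
  a product of three finite sets, and let $\varepsilon>0$. There is
  $\lambda=\lambda(\Pi,\varepsilon)$ with the following property. Let
  $(A_t,B_t,C_t)$, $1\le t\le N$, be independent triples with laws in
  $\Pi$. Write $A=(A_t)$, $B=(B_t)$, $C=(C_t)$, and let $Z$ be jointly
  distributed with them.
  \begin{enumerate}
  \item[(i)] We have
    \[
      H(Z|C)\le\varepsilon N+\lambda\big(H(Z|A,C)+H(Z|B,C)\big).
    \]
  \item[(ii)] Suppose that for every law in $\Pi$ and every value of
    the third coordinate, distinct values of the first coordinate give
    distinct conditional laws of the second. Then
    \[
      H(A|Z,C)\le\varepsilon N+\lambda\big(I(A;B|Z,C)+I(Z;B|A,C)\big).
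    \]
  \end{enumerate}
\end{lemma}
\begin{proof}
  First let $N=1$. Let $\rho$ be the law of $(A,B)$ given some value of
  $C$. There are finitely many possibilities for $\rho$. For a
  distribution $\nu$ on the same set, with marginals $\nu_A,\nu_B$, put
  \[
    \alpha(\nu):=\KL(\nu\|\rho)-\KL(\nu_A\|\rho_A),
    \qquad
    \beta(\nu):=\KL(\nu\|\rho)-\KL(\nu_B\|\rho_B).
  \]
  These functions are nonnegative, and continuous because $\rho>0$.
  Moreover $\alpha(\nu)=0$ exactly when $\nu(x,y)=\nu_A(x)\rho(y|x)$
  for all $x,y$, and symmetrically for $\beta$.

  If $\alpha(\nu)=\beta(\nu)=0$, then
  $\nu_A(x)/\rho_A(x)=\nu_B(y)/\rho_B(y)$ for all $x,y$, which forces
  $\nu=\rho$. If $\alpha(\nu)=I_\nu(A;B)=0$, then $\rho(\cdot|x)=\nu_B$
  for every atom $x$ of $\nu_A$. Under the hypothesis of~(ii), this
  forces $H(\nu_A)=0$.

  Suppose that $f,g\ge0$ are continuous on a compact set and that $f$
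  vanishes wherever $g$ does. Then $f\le\varepsilon+\lambda g$ for some
  $\lambda$, since $g$ is bounded away from zero on
  $\{f\ge\varepsilon\}$. Apply this in the two situations above, take
  for $\nu$ the law of $(A,B)$ given $(Z,C)$, and average. We obtain
  \begin{align}
    I(Z;A,B|C)&\le\varepsilon+\lambda\big(I(Z;B|A,C)+I(Z;A|B,C)\big),
    \label{e:one}\\
    H(A|Z,C)&\le\varepsilon+\lambda\big(I(A;B|Z,C)+I(Z;B|A,C)\big),
    \label{e:two}
  \end{align}
  the second under the hypothesis of~(ii).

  Now let $N$ be arbitrary. For~(i) put
  $Z_t=(Z,A_{<t},B_{<t},C_{\ne t})$, and for~(ii) put
  $Z_t=(Z,A_{<t},C_{\ne t})$. In both cases independence of the triples
  gives
  \begin{equation}\label{e:chain}
  \begin{split}
    \sum_tI(Z_t;B_t|A_t,C_t)
    &\le\sum_tI(Z,A_{\ne t},B_{<t},C_{\ne t};B_t|A_t,C_t)\\
    &=\sum_tI(Z;B_t|A,B_{<t},C)=I(Z;B|A,C).
  \end{split}
  \end{equation}

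  In case~(i) the same holds with $A$ and $B$ exchanged, and
  $\sum_tI(Z_t;A_t,B_t|C_t)=I(Z;A,B|C)$. Summing~\eqref{e:one} over $t$
  gives
  \[
    I(Z;A,B|C)\le\varepsilon N+\lambda\big(H(Z|A,C)+H(Z|B,C)\big).
  \]
  Since $H(Z|C)\le I(Z;A,B|C)+H(Z|A,C)$, this proves~(i) with
  $\lambda+1$ in place of $\lambda$.

  In case~(ii) we have $\sum_tH(A_t|Z_t,C_t)=H(A|Z,C)$ and
  \[
    \sum_tI(A_t;B_t|Z_t,C_t)\le\sum_tI(A_t;B|Z,A_{<t},C)=I(A;B|Z,C).
  \]
  Sum~\eqref{e:two} over $t$ and use~\eqref{e:chain}.
\end{proof}

\subsubsection{The construction}
Write $\Bb=\Bb_k$ and $\Sbf=\Sbf_k\ne\emptyset$. As subscripts,
${\le}i$ and ${<}i$ stand for the sets $\{l\in\Bb:l\le i\}$ and
$\{l\in\Bb:l<i\}$.

The block $\Bb$ has more than one object. It has no greatest object,
since that would be an isolated vertex of the incomparability graph.
Choose two distinct maximal objects $a,b\in\Bb$ and put
$\Kb_0=\Bb\setminus\{a,b\}$.

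We define two laws for a column of bits $\xi=(\xi_l)_{l\in\Bb}$. To
sample $\mu_0$, choose $\theta\in\{1/3,2/3\}$ uniformly, and then let
the bits be independent with mean $\theta$. Set
\[
  \mu_1(\xi):=\mu_0(\xi_{\Kb_0})\,
  \mu_0(\xi_a|\xi_{\Kb_0})\,\mu_0(\xi_b|\xi_{\Kb_0}).
\]
Both laws are strictly positive, and they have the following
properties.
\begin{enumerate}
\item[(M1)] Let $\Kb\subset\Bb$ and let $i,j\in\Bb\setminus\Kb$ be
  distinct. Under $\mu_0$, the bits $\xi_i$ and $\xi_j$ are dependent
  given any value of $\xi_\Kb$.
\item[(M2)] Under $\mu_1$, the bits $\xi_a$ and $\xi_b$ are independent
  given $\xi_{\Kb_0}$.
\item[(M3)] For each $i\in\Bb$, the law of $\xi_{\le i}$ is the same
  under $\mu_0$ and $\mu_1$.
\end{enumerate}
Indeed, the conditional covariance in (M1) is the conditional variance
of $\theta$, which is positive. Property (M2) holds by definition. For
(M3), the two laws have equal marginals on $\Bb\setminus\{a\}$ and on
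$\Bb\setminus\{b\}$, and no object of $\Bb$ is an ancestor of both $a$
and $b$.

Let $E$ be a fair bit. Given $E$, sample an array with rows indexed by
$\Bb$ and with $r$ independent columns of law $\mu_E$. Define $\Xc_r$
by
\[
  X_i:=
  \begin{cases}
    \text{the rows }l\le i&\text{if }i\in\Sbf,\\
    \text{the rows }l\le i\text{, together with }E
      &\text{if }i\in\Pb_k\setminus\Sbf,\\
    \text{trivial}&\text{if }i\notin\Pb_k.
  \end{cases}
\]
No ancestor of $\iota$ lies in a block below $\Bb$, because
$\Sbf\ne\emptyset$. Therefore
$\Pb_k\setminus\Sbf=\Pb_{k+1}\cup\{i:i>\iota\}$. This set and $\Pb_k$
are up-sets, so $\Xc_r$ is a $\Gb$-diagram. Moreover $E$ is a function
of $X_i$ for all $i>\iota$. Replacing the trivial space $X_\iota$ with
$E$ thus gives another $\Gb$-diagram, which we call $\Yc_r$.

The obvious coupling and~\eqref{e:d} show that
$\aikd(\Xc_r,\Yc_r)=\ln2$. Also $[\Xc_r|U]=\lin{\Xc_r}$ and
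$[\Yc_r|V]=[\Xc_r|E]$. So the quantity to be bounded from below is
\[
  \kappa_r:=\aikd\big(\lin{\Xc_r},[\Xc_r|E]\big)
  =\tfrac12\,\aikd\big(\Xc_r^2,(\Xc_r|0)\otimes(\Xc_r|1)\big).
\]
By Corollary~\ref{c:blocks}, $\kappa_r\le L\ln2$.

\subsubsection{Rigidity of couplings}
For each $r$ choose an even $n=n(r)$ and a coupling of $\Xc_r^n$ with
$\Xc':=(\Xc_r|0)^{n/2}\otimes(\Xc_r|1)^{n/2}$ such that
\begin{equation}\label{e:cost}
  \sum_{i\in\Gb}d(X_i^n,X_i')\le n(\kappa_r+1/r).
\end{equation}
Put $N=nr$. Until the end of the proof of Proposition~\ref{p:lower},
asymptotic notation refers to $r\to\infty$. In particular the
cost~\eqref{e:cost} is $O(n)=o(N)$.

The diagram $\Xc_r^n$ is built from the bits $\bar E=(E_1,\dots,E_n)$
and an array $M$ whose $N$ columns form $n$ groups of size $r$. We say
that the columns of group $s$ have \emph{type} $E_s$. Given $\bar E$,
the columns are independent, and those of type $e$ have law $\mu_e$.
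The diagram $\Xc'$ is built from an array $W$ of $N$ independent
columns, $N/2$ of each type, in fixed positions. We write $M^e$ and
$W^e$ for the subarrays of columns of type $e$, and use subscripts to
select rows. Finally, $\bar H$ and $\bar I$ denote entropy and mutual
information with $\bar E$ added to the condition.

Since $H(\bar E)=n\ln2$, the bound~\eqref{e:cost} gives
$d(M_{\le i},W_{\le i})=o(N)$ for every $i\in\Bb$. By subadditivity,
\begin{equation}\label{e:close}
  d(M_\Kb,W_\Kb)=o(N)\quad\text{for every down-set $\Kb$ of $\Bb$}.
\end{equation}
Consequently a conditional entropy or mutual information changes only
by $o(N)$ when we replace $W_\Kb$ with $M_\Kb$ in it, or add $\bar E$
to the condition. We refer to this as \emph{substitution}.

Call a pair $(i,\Kb)$, with $i\in\Bb$, \emph{admissible} if $\Kb$ is a
down-set of $\Bb$ that contains $\{l\in\Bb:l<i\}$ but not $i$. Then
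$\Kb\cup\{i\}$ is a down-set of $\Bb$ as well. Both
$\bar H(M_i^0|M_\Kb)$ and $H(W_i^0|W_\Kb)$ equal
$\frac N2H_{\mu_0}(\xi_i|\xi_\Kb)$. By substitution and the chain rule,
the quantities
\begin{equation}\label{e:aligned}
  \bar H(M_i^0|W_i^0,M_\Kb)
  \quad\text{and}\quad
  \bar H(W_i^0|M_i^0,M_\Kb)
\end{equation}
therefore differ by $o(N)$. We say that $i$ is \emph{aligned over
$\Kb$} if one of them, and hence both, is $o(N)$. We say that $i$ is
\emph{aligned} if it is aligned over $\{l\in\Bb:l<i\}$. It is then
aligned over every $\Kb$ for which $(i,\Kb)$ is admissible.

\begin{lemma}\label{l:step}
  Let $(i,\Kb)$ be admissible and $j\in\Bb\setminus(\Kb\cup\{i\})$. If
  \[
    \bar I(M_i^0;M_j^0|W_i^0,M_\Kb)=o(N),
  \]
  then $i$ is aligned.
\end{lemma}
\begin{proof}
  We use Lemma~\ref{l:ineq} twice, each time applying it for every
  value of $\bar E$ and averaging. The set $\Pi$ comes from marginals
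  of $\mu_0$ and $\mu_1$, so it does not depend on $r$. Note that
  by~\eqref{e:close},
  \begin{equation}\label{e:function}
    \bar H(W_i^0|M_{\le i})=o(N).
  \end{equation}

  First apply part~(ii) to the columns of type $0$, with
  \[
    (A,B,C)=(M_i^0,M_j^0,M_\Kb^0),\qquad Z=(W_i^0,M_\Kb^1).
  \]
  Its hypothesis holds by (M1). The term $\bar I(A;B|Z,C)$ is $o(N)$ by
  assumption. Since $M^0$ and $M^1$ are independent given $\bar E$,
  \begin{align*}
    \bar I(Z;B|A,C)
    &\le\bar I(W_i^0,M_i^1,M_\Kb^1;M_j^0|M_i^0,M_\Kb^0)\\
    &=\bar I(W_i^0;M_j^0|M_i,M_\Kb),
  \end{align*}
  which is $o(N)$ by~\eqref{e:function}. Thus
  $\bar H(M_i^0|W_i^0,M_\Kb)\le\varepsilon N+o(N)$ for every
  $\varepsilon>0$. So $i$ is aligned over $\Kb$.

  Next let $\Kb'=\{l\in\Kb:l\not<i\}$, and apply part~(i) to all
  columns, with
  \[
    A=M_i^1,\qquad B=M_{\Kb'},\qquad C=(M_i^0,M_{<i}),\qquad Z=W_i^0.
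  \]
  Here, in a column of type $0$, the bit in row $i$ belongs to $C_t$
  and $A_t$ takes values in a one-point set. The term $\bar H(Z|A,C)$
  is $o(N)$ by~\eqref{e:function}. The term $\bar H(Z|B,C)$ is the
  second quantity in~\eqref{e:aligned}, which we have just shown to be
  $o(N)$. Hence $\bar H(W_i^0|M_i^0,M_{<i})=o(N)$.
\end{proof}

Alignment starts at $a$, where the two types can be told apart, and
spreads along the edges of the incomparability graph.

\begin{lemma}\label{l:aligned}
  Every object of $\Bb$ is aligned.
\end{lemma}
\begin{proof}
  The pairs $(a,\Kb_0)$ and $(b,\Kb_0)$ are admissible. By (M2) and the
  independence of $W^0$ and $W^1$,
  \[
    I(W_{\Kb_0\cup\{a\}};W_{\Kb_0\cup\{b\}}|W_a^0,W_{\Kb_0})
    =I(W_a^1;W_b^1|W_{\Kb_0}^1)=0.
  \]
  Substitution gives $\bar I(M_a;M_b|W_a^0,M_{\Kb_0})=o(N)$. So $a$ is
  aligned by Lemma~\ref{l:step}.

  Now suppose that $j$ is aligned and that $i\in\Bb$ is incomparable
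  with $j$. Put $\Kb=\{l\in\Bb:l<i\text{ or }l<j\}$. Both $(i,\Kb)$ and
  $(j,\Kb)$ are admissible. Again by the independence of $W^0$ and
  $W^1$,
  \[
    I(W_{\Kb\cup\{i\}};W_j^0|W_i^0,W_\Kb)
    =I(W_i^1;W_j^0|W_i^0,W_\Kb^0,W_\Kb^1)=0.
  \]
  Using substitution and the alignment of $j$ over $\Kb$, we get
  \begin{align*}
    \bar I(M_i^0;M_j^0|W_i^0,M_\Kb)
    &\le\bar I(M_i;W_j^0|W_i^0,M_\Kb)+\bar H(M_j^0|W_j^0,M_\Kb)\\
    &=o(N).
  \end{align*}
  So $i$ is aligned by Lemma~\ref{l:step}. The lemma follows because
  the incomparability graph of $\Bb$ is connected.
\end{proof}

For $i\in\Sbf$ the variable $X_i^n=M_{\le i}$ is independent of
$\bar E$, by (M3). The next lemma shows that together with
$X_i'=W_{\le i}$ it nevertheless determines almost all of $\bar E$. The
error is now $o(n)$ rather than $o(N)$. We use a conditionally
independent copy, a device familiar from~\cite{ZY}.

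\begin{lemma}\label{l:decode}
  For every $i\in\Sbf$ we have $H(\bar E|M_{\le i},W_{\le i})=o(n)$.
\end{lemma}
\begin{proof}
  Given $(M_{\le i},W_{\le i})$, let $\bar E'$ be an independent copy
  of $\bar E$, and put $\Theta=(\bar E,\bar E')$. Let $\tilde M_i^0$ be
  the part of the row $M_i$ in the groups $s$ with $E_s'=0$. The
  triples $(\bar E,M_{\le i},W_{\le i})$ and
  $(\bar E',M_{\le i},W_{\le i})$ have the same law. Since $i$ is
  aligned,
  \begin{equation}\label{e:copy}
  \begin{split}
    H(M_i^0|\tilde M_i^0,M_{<i},\Theta)
    &\le H(M_i^0|W_i^0,M_{<i},\bar E)\\
    &\quad+H(W_i^0|\tilde M_i^0,M_{<i},\bar E')=o(N).
  \end{split}
  \end{equation}

  Let $\Sigma=\{s:E_s=0,\ E_s'=1\}$, and let $T$ be the part of $M_i$
  in the groups $s\notin\Sigma$. Given $\Theta$, the variable $T$
  determines $\tilde M_i^0$, and $(T,M_i^0)$ determines $M_i$. By (M3)
  the columns of $M_{\le i}$ are independent and identically
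  distributed. Put $h=H_{\mu_0}(\xi_i|\xi_{<i})>0$. Using
  $H(\Theta)\le2n\ln2$ and~\eqref{e:copy}, we find
  \begin{equation}\label{e:T}
    Nh-2n\ln2\le H(M_i|M_{<i},\Theta)\le H(T|M_{<i},\Theta)+o(N).
  \end{equation}

  To bound the right-hand side, let $\eta_s$ be the sum of
  $-\ln\mu_0(\xi_i|\xi_{<i})$ over the $r$ columns $\xi$ of $M$ in group
  $s$. It has mean $rh$ and variance $O(r)$. Entropy is at most
  cross-entropy, so
  \begin{align*}
    H(T|M_{<i},\Theta)
    &\le\Ex\sum_{s\notin\Sigma}\eta_s
    \le rh\,(n-\Ex|\Sigma|)+\sum_{s=1}^n\Ex|\eta_s-rh|\\
    &=Nh-rh\,\Ex|\Sigma|+O(n\sqrt r).
  \end{align*}
  Comparison with~\eqref{e:T} gives $\Ex|\Sigma|=o(n)$.

  The pair $(\bar E,\bar E')$ is exchangeable, so
  $\sum_s\Pr(E_s\ne E_s')=2\Ex|\Sigma|$. Let $h_2$ be the binary entropy
  function. Conditional independence, Fano's inequality and the
  concavity of $h_2$ give
  \[
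    H(\bar E|M_{\le i},W_{\le i})
    \le H(\bar E|\bar E')
    \le n\,h_2\big(2\Ex|\Sigma|/n\big)=o(n).
    \qedhere
  \]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:lower}]
  For every $i$ we have $H(X_i^n)-H(X_i')=nI(X_i;E)$. If
  $i\in\Pb_k\setminus\Sbf$, this difference is $n\ln2$, so
  $d(X_i^n,X_i')\ge n\ln2$ by~\eqref{e:d}. If $i\in\Sbf$, then $X_i^n$
  is independent of $\bar E$ and the difference vanishes.
  By~\eqref{e:d} and Lemma~\ref{l:decode},
  \[
    d(X_i^n,X_i')=2H(X_i'|X_i^n)\ge2I(\bar E;X_i'|X_i^n)=2n\ln2-o(n).
  \]
  Inserting these bounds in~\eqref{e:cost} and dividing by $n$, we
  obtain
  \[
    \kappa_r\ge\big(|\Pb_k\setminus\Sbf|+2|\Sbf|\big)\ln2-o(1)
    =L_k\ln2-o(1).
    \qedhere
  \]
\end{proof}

\subsection{Passage to tropical diagrams}\label{s:passage}
\begin{proof}[Proof of Theorem~\ref{t:main}]
  Apply Proposition~\ref{p:upper} to an optimal coupling. Since
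  $L\ge1$ and $\iota\notin\Pb$, it gives
  $\aikd([\Xc|U],[\Yc|V])\le L\cdot\ikd(\Xc,\Yc)$ for classical
  diagrams. Applying this to $\Xc^n,\Yc^n$ and using
  $[\Xc^n|U^n]=n[\Xc|U]$, we may replace $\ikd$ with $\aikd$. For
  tropical diagrams, apply the resulting inequality to $\Xc(n)$ and
  $\Yc(n)$, divide by $n$, and pass to the limit~\eqref{e:tropcond}.

  For optimality choose $k$ with $L_k=L$. If $\Sbf_k\ne\emptyset$, use
  Proposition~\ref{p:lower}. Otherwise $L=|\Pb_k|\le|\Pb|$, and
  example~\eqref{e:bit} with $\Qb=\Pb\cup\{\iota\}$ suffices.
\end{proof}

\section{Conditioning of Minimal Diagrams}\label{s:minimal}
The examples of Proposition~\ref{p:lower} are not minimal. Let
$L_{\mathsf m}(\Gb,\iota)$ be the optimal Lipschitz constant of
conditioning on $\iota$, restricted to $\prob[\Gb]_{\mathsf m}$. Let
$\bm\Lambda_n$ be the poset of nonempty subsets of $\{1,\dots,n\}$.
Minimal $\bm\Lambda_n$-diagrams are exactly the diagrams formed by $n$
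random variables and all their subtuples.

\begin{theorem}\label{t:minimal}
  Let $\iota$ be a non-initial object of an indexing category $\Gb$.
  \begin{enumerate}
  \item[(i)] We have $L_{\mathsf m}(\Gb,\iota)\le|\Pb|$. Equality holds
    if $\iota$ is not of the form $i\vee j$ with $i,j<\iota$.
  \item[(ii)] If $\Gb=\bm\Lambda_n$ and $\iota$ has $\ell$ elements,
    $1\le\ell<n$, then
    \[
      L_{\mathsf m}(\bm\Lambda_n,\iota)=2^{n-\ell+1}-2.
    \]
  \end{enumerate}
\end{theorem}

We do not determine $L_{\mathsf m}$ in the remaining cases. Both upper
bounds come from the following counterpart of
Proposition~\ref{p:upper}.

\begin{lemma}\label{l:minimal}
  For a coupling of minimal diagrams $\Xc$ and $\Yc$, put
  $d_i=d(X_i,Y_i)$. Then
  \[
    \aikd\big([\Xc|U],[\Yc|V]\big)
    \le\sum_{i\in\Pb}(d_{i\vee\iota}+d_\iota).
  \]
\end{lemma}
\begin{proof}
  Follow the path~\eqref{e:path}, now with
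  $Z_i=(X_{i\vee\iota},Y_{i\vee\iota})$ for $i\in\Pb$ and $Z_i$ trivial
  otherwise. By minimality, $(X_i,U)$ and $X_{i\vee\iota}$ determine
  each other. So the first step has length at most
  \[
    \sum_{i\in\Pb}H(Z_i|X_i,U)
    =\sum_{i\in\Pb}H(Y_{i\vee\iota}|X_{i\vee\iota}).
  \]
  For the second step, apply Lemma~\ref{l:cover} to $\Zc|u$, taking for
  $C$ its initial space, $E=V$ and $\Qb=\Pb$. Every $Z_i$ with
  $i\in\Pb$ determines $V$, so averaging over $u$ gives the bound
  $|\Pb|\,H(V|U)$. The other two steps are symmetric.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:minimal}]
  Tensor powers of minimal diagrams are minimal. As in
  Section~\ref{s:passage}, the upper bounds therefore follow once we
  bound the sum in Lemma~\ref{l:minimal} by the claimed constant times
  $\sum_{j\in\Gb}d_j$.

  (i) For $i\in\Pb$ we have $i\vee\iota\ne\iota$, so each of the $|\Pb|$
  summands is at most $\sum_jd_j$. For the lower bound, note that
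  $\Ic_\Qb$ is minimal whenever $\Gb\setminus\Qb$ is closed under
  $\vee$. This always holds for $\Qb=\Pb$. Under the stated assumption
  on $\iota$ it also holds for $\Qb=\Pb\cup\{\iota\}$, and
  then~\eqref{e:bit} gives $L_{\mathsf m}\ge|\Pb|$.

  (ii) Put $d_\emptyset=0$. Minimality implies
  $d_{i\cup j}\le d_i+d_j$. Let $w$ be a subset of $\{1,\dots,n\}$
  disjoint from $\iota$, possibly empty. Pairing each $v\subset\iota$
  with $\iota\setminus v$, we get
  \[
    2^\ell d_{w\cup\iota}\le2\sum_{v\subset\iota}d_{w\cup v}.
  \]
  Since $|\Pb|=2^n-2^\ell$, it follows that
  \begin{align*}
    \sum_{i\in\Pb}(d_{i\cup\iota}+d_\iota)
    &=\sum_{w\ne\emptyset}2^\ell d_{w\cup\iota}
      +(2^{n-\ell}-1)\,2^\ell d_\iota\\
    &\le2\sum_{j\not\subset\iota}d_j
      +(2^{n-\ell+1}-2)\sum_{j\subset\iota}d_j.
  \end{align*}
  This proves the upper bound, because $2\le2^{n-\ell+1}-2$.

  For the lower bound, fix $s\in\iota$ and take
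  $\Qb=\{j:j\not\subset\iota\setminus\{s\}\}$. Both $\Ic_\Pb$ and
  $\Ic_\Qb$ are minimal, and $|\Qb\setminus\Pb|=2^{\ell-1}$. The
  ratio~\eqref{e:bit} equals $(2^n-2^\ell)/2^{\ell-1}=2^{n-\ell+1}-2$.
\end{proof}

\end{document}
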